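# One-pass empirical risk minimization with non-smooth losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth problems, averaged stochastic gradient descent reads each observation once and is asymptotically as accurate as the empirical risk minimizer. Known extensions to non-smooth problems recover smoothness from the population risk or from an active manifold. We show that convex problems need neither. For every convex Lipschitz loss on a convex body of $\mathbb R^d$, we give a one-pass method that keeps $O(d^2\log n)$ numbers in memory and approximates the empirical risk minimizer. With a ridge penalty, the distance between the two is $\widetilde O((d/n)^{2/3})$ for every distribution, which is below the statistical scale $n^{-1/2}$. The exponent of $n$ cannot be improved with subpolynomial memory. With or without a penalty, the output is asymptotically normal and efficient whenever the population minimizer is differentiable with respect to linear perturbations. The main tool is an inequality that bounds subgradient noise by optimality gaps.

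**Keywords:** stochastic approximation, non-smooth convex optimization, asymptotic efficiency, variance reduction, streaming algorithms

## 1. State of the art

Given a loss $\ell$ and observations $z_1,\dots,z_n$, empirical risk minimization (ERM) returns a minimizer of $n^{-1}\sum_i\ell(x,z_i)$. In regular problems its error is of order $n^{-1/2}$ and its limit law cannot be improved. Computing it, however, requires storing and revisiting the sample. Ruppert (1988) and Polyak and Juditsky (1992) showed that smooth problems allow a shortcut: averaged stochastic gradient descent makes one pass and has the same limit law. Frostig et al. (2015) and Li et al. (2022) obtained finite-sample counterparts by variance reduction, again for smooth losses.

Whether one pass also suffices for non-smooth problems has been answered in two situations. In the first, the distribution averages out the kinks of the loss, so that the population risk has a regular Hessian. Examples are the geometric median (Cardot et al., 2013) and quantile regression with a conditional density (Chen et al., 2019). This excludes distributions that put mass on a kink, as commonly happens for support vector machines with discrete features. The recent subgradient methods of Chen et al. (2026) also reach the normal limit for non-smooth losses, but they iterate on the stored sample.

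In the second situation, the problem becomes smooth on a manifold. Duchi and Ruan (2021) treat nonlinear programs. Davis et al. (2024), who describe the non-smooth question as long-standing, give the most general result we know. They assume that the solution depends smoothly on linear perturbations, that the perturbed solutions fill a smooth *active manifold*, and that two regularity conditions hold along it. Only the first assumption is needed to define the optimal covariance. This leaves open whether one pass can attain that covariance without the others, in particular when the kinks belong to the random losses themselves.

A separate literature studies the median of a stream in random order. McGregor and Valiant (2012) locate it up to a rank error $n^{1/3+o(1)}$ with little memory, which matches a lower bound of Guha and McGregor (2009). No regularity is needed there, but the method relies on the ordering of the real line.

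We answer the question for all convex Lipschitz problems. A single procedure, which needs no knowledge of curvature or of the kinks, approximates the empirical minimizer more precisely than the latter estimates its target. It attains the optimal covariance under differentiability of the solution alone. Compared with Davis et al. (2024), it requires convexity and uses memory of order $d^2\log n$ rather than $d$.

Section 2 fixes the setting and explains why ordinary variance reduction fails. Section 3 constructs the procedure and gives its finite-sample guarantee. Section 4 derives its limit law, and Section 5 proves that its rate is optimal. Section 6 discusses implementation.

## 2. Empirical risk minimization from a stream

### 2.1 The exact minimizer

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with non-empty interior and Euclidean diameter $D$.

**Assumption (ConvL).** For every $z$, the function $\ell(\cdot,z)$ is convex and $L$-Lipschitz on an open convex set containing $\mathcal X$.

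The loss is accessed through a fixed but arbitrary measurable selection $a(x,z)\in\partial\ell(x,z)$. Any penalty is counted as part of the loss.

**Assumption (Ord).** The sequence $z_1,\dots,z_n$ is a fixed data set listed in uniformly random order.

Independent and identically distributed observations satisfy (Ord) conditionally on the unordered sample.

Write $P_n$ for the average over the data set, and $P_I$ for the average over the positions in $I$. Set
$$\hat F(x)=P_n\ell(x,\cdot),\qquad \Phi(x)=\hat F(x)-\min_{\mathcal X}\hat F,\qquad A(x)=P_na(x,\cdot).$$
Fix a minimizer $\hat x_n$ that does not depend on the order. By the sum rule for subdifferentials, there are $\hat s(z)\in\partial\ell(\hat x_n,z)$ with
$$\langle P_n\hat s,\;y-\hat x_n\rangle\ge0\qquad\text{for all }y\in\mathcal X.\tag{1}$$
These subgradients appear only in the analysis.

### 2.2 Variance reduction

A variance-reduced method (Johnson and Zhang, 2013) holds a reference point $x_0$ and an estimate $c$ of $A(x_0)$. It estimates $A(x)$ by adding to $c$ an average of fresh differences $a(x,z)-a(x_0,z)$. For smooth losses these differences are small when $x$ is near $x_0$.

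If a fixed fraction of the losses has a kink between $x$ and $x_0$, the differences have variance of order $L^2$, however close the two points are. Moreover, the oracle may return a large $A(x_0)$ even at the minimizer. The next section replaces $x_0$ by a distribution and measures the noise direction by direction.

## 3. Designing a one-pass approximation

### 3.1 Anchors and their gaps

For $u\in\mathcal X$, define $[u]$ by rounding $u$ to the lattice $\frac{D}{n^2\sqrt d}\mathbb Z^d$ and projecting the result onto $\mathcal X$. Then $\|[u]-u\|\le D/n^2$. The set $\mathcal G=\{[u]:u\in\mathcal X\}$ has at most $n^{3d}$ elements when $n\ge\max(d,2)$. Put $\mathcal G^+=\mathcal G\cup\{\hat x_n\}$.

**Definition 1 (Anchor and gap).** For $x,y\in\mathcal X$, let
$$\Gamma(x,y)=\langle A(x),x-y\rangle,\qquad V(x,y)=P_n\big|\langle a(x,\cdot)-\hat s,\;y-\hat x_n\rangle\big|.$$
An *anchor* is a probability measure $\nu$ on $\mathcal G$. The quantities $A(\nu)$, $\Gamma(\nu,y)$ and $V(\nu,y)$ are averages over $x\sim\nu$. The *gap* of $\nu$ is
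$$\mathcal E(\nu)=\max_{y\in\mathcal G^+}\{\Gamma(\nu,y)-\Phi(y)\}.$$

Convexity gives $\Phi(x)\le\Gamma(x,\hat x_n)$. Hence the mean $\bar x$ of $\nu$ satisfies
$$0\le\Phi(\bar x)\le\Gamma(\nu,\hat x_n)\le\mathcal E(\nu).\tag{2}$$
The following inequality takes the place of smoothness.

**Lemma 2 (Noise is bounded by gaps).** *Under (ConvL), for all $x,y\in\mathcal X$,*
$$V(x,y)\le2\Phi(y)+\Gamma(x,\hat x_n)+\Gamma(x,y).$$
*In particular, $V(\nu,y)\le3\Phi(y)+2\mathcal E(\nu)$ for every anchor $\nu$ and every $y\in\mathcal G^+$.*

Appendix A.1 contains the proof. The subgradients sampled from a good anchor may remain far from $\hat s$. The lemma says that they can differ from it substantially only in directions where the empirical risk rises steeply. Noise in such directions barely moves the minimizer.

### 3.2 Computing an anchor

Let $N$ be the smallest power of two that is at least $7d\log n$. Start from $K_0=\mathcal X$ and repeat the following for $k=1,\dots,N$.

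1. Choose $u_k\in K_{k-1}$ such that every half-space with $u_k$ on its boundary contains at most $3/4$ of the volume of $K_{k-1}$. The centroid has this property (Grünbaum, 1960).
2. Query the point $x_k=[u_k]$ and receive a vector $g_k$.
3. Set $K_k=\{y\in K_{k-1}:\langle g_k,u_k-y\rangle\ge0\}$.

**Lemma 3.** *Whatever the vectors $g_k$, there are weights $\pi_k\ge0$ summing to one such that*
$$\max_{y\in\mathcal X}\sum_{k=1}^N\pi_k\langle g_k,x_k-y\rangle\le\frac{2D}{n^2}\max_k\|g_k\|.\tag{3}$$

Such weights are the accuracy certificates of Nemirovski et al. (2010), and Appendix A.1 includes a short proof. Cutting planes have been combined with mini-batches before, for instance by Gladin and Zaynullina (2021). Here the certificate itself becomes the next reference for variance reduction.

### 3.3 The procedure

Let $m$ be the smallest power of two that is at least $d^{4/3}n^{2/3}\log^2n$. Starting from $t_0=1$ and $r_0=m\lfloor n/m\rfloor$, define
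$$m_j=\min\Big\{t_j\vee m,\ m\Big\lceil\frac{r_j}{2m}\Big\rceil\Big\},\qquad w_j=m_j\wedge t_j,\qquad t_{j+1}=t_j+w_j,\qquad r_{j+1}=r_j-m_j,$$
until the first index $J$ with $r_J=0$.

Stage $j$ reads the next $m_j$ observations and gives them total weight $w_j$. The weight of the past is $t_j$, and $r_j$ observations remain to be used. After a warm-up, the blocks double until about the middle of the stream and then halve.

**Definition 4 (One-pass estimator).** Start from $c_0=0$ and a point mass $\nu_0$ on $\mathcal G$. At stage $j=0,\dots,J-1$, cut the current block $B_j$ into consecutive batches $I_1,\dots,I_N$ of size $b_j=m_j/N$.

1. When $z_i$ arrives, draw $X_i\sim\nu_j$ independently. Let $\bar a_j$ be the average of $a(X_i,z_i)$ over $B_j$.
2. Run the scheme of Section 3.2, answering the query $x_k$ by
$$g_k=c_j+\Delta_k,\qquad \Delta_k=\frac1{b_j}\sum_{i\in I_k}\big(a(x_k,z_i)-a(X_i,z_i)\big).$$
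3. With weights $\pi$ satisfying (3), set
$$\nu_{j+1}=\sum_k\pi_k\delta_{x_k},\qquad c_{j+1}=\frac{t_jc_j+w_j\bar a_j}{t_{j+1}}+\sum_k\pi_k\Delta_k.$$

The output $\tilde x_n$ is the mean of $\nu_J$.

The vector $c_j$ estimates the average subgradient of the discarded observations at the current anchor. The first term of its update adds the new block. The second transports the estimate to the new anchor. Blocks shrink near the end because the minimizer has less room left to move, a principle also used for the median by McGregor and Valiant (2012).

### 3.4 Quality of the approximation

**Theorem 5.** *There are absolute constants $C_1,C_2$ with the following property. Assume (ConvL) and (Ord), with $n\ge3$ and $n\ge C_2d^4\log^9n$. Set*
$$\eta=C_1(d/n)^{2/3}\log^2n.$$
*Let $\varepsilon>0$ satisfy*
$$L^2\eta^2\|y-\hat x_n\|^2\le\varepsilon\big(\varepsilon+\Phi(y)\big)\qquad\text{for all }y\in\mathcal X.\tag{4}$$
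*Then $\Phi(\tilde x_n)\le\varepsilon$ with probability at least $1-n^{-2}$.*

The proof occupies Appendices A.2 and A.3. Condition (4) always holds with $\varepsilon=LD\eta$, and any growth of the empirical risk improves on this value. The procedure uses neither $L$ nor $\varepsilon$, so it adapts to that growth.

**Corollary 6.** *Suppose in addition that each loss is the sum of $\lambda\|x\|^2$ and a convex function, with $\lambda>0$. With probability at least $1-n^{-2}$,*
$$\Phi(\tilde x_n)\le\frac{L^2\eta^2}{\lambda},\qquad \|\tilde x_n-\hat x_n\|\le C_1\frac L\lambda\Big(\frac dn\Big)^{2/3}\log^2n.$$

Indeed $\Phi(y)\ge\lambda\|y-\hat x_n\|^2$, so (4) holds with $\varepsilon=L^2\eta^2/\lambda$.

If $L/\lambda$ is bounded and $d^4\log^{12}n=o(n)$, then $\sqrt n(\tilde x_n-\hat x_n)\to0$ in probability, uniformly over losses and distributions. The one-pass estimator therefore inherits every root-$n$ limit law of ERM, Gaussian or not.

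## 4. Limit law and efficiency

We now drop the penalty and place the assumptions on the population problem.

**Assumption (IID).** The observations are independent copies of a variable $Z$, and $F(x)=\mathbb E\,\ell(x,Z)$ is finite.

**Assumption ($\lambda$-QG).** There are $x_*\in\mathcal X$ and $\lambda>0$ such that $F(y)-F(x_*)\ge\lambda\|y-x_*\|^2$ on $\mathcal X$.

Under this assumption the empirical risk may still be piecewise linear.

**Proposition 7.** *Assume (ConvL), (IID) and ($\lambda$-QG), with $n$ as in Theorem 5. For an absolute constant $C$, with probability at least $1-2n^{-2}$,*
$$\Phi(\tilde x_n)\le C\frac{L^2}{\lambda}\,\eta\Big(\eta+\sqrt{\frac{\log n}n}\Big).$$

See Appendix B.2 for the proof. For a fixed problem the bound is $\widetilde O(n^{-7/6})$, which is below the $1/n$ scale of the statistical excess risk.

To describe the limit law, consider the solution map
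$$S(v)=\operatorname*{argmin}_{x\in\mathcal X}\{F(x)-\langle v,x\rangle\}.$$

**Assumption (Diff).** We have $S(0)=\{x_*\}$, and there is a continuous, positively homogeneous map $S'$ such that
$$\sup_{x\in S(v)}\|x-x_*-S'(v)\|=o(\|v\|)\qquad\text{as }v\to0.$$

For convex problems this is weaker than the first assumption of Davis et al. (2024), which asks $S$ to be continuously differentiable near zero. It is also generic. The map $S$ is maximal monotone, hence differentiable almost everywhere (Rockafellar and Wets, 1998, Theorem 12.65). So for every loss and distribution, (Diff) holds with a linear $S'$ after almost every linear perturbation of the loss.

Subdifferentiation commutes with expectation for convex Lipschitz losses (Rockafellar and Wets, 1982). There is thus a measurable $s_*(z)\in\partial\ell(x_*,z)$ with $\langle\mathbb Es_*(Z),y-x_*\rangle\ge0$ on $\mathcal X$. Put
$$\xi_n=P_ns_*-\mathbb Es_*(Z),\qquad \Sigma=\operatorname{Cov}(s_*(Z)).$$

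**Theorem 8.** *Under (ConvL), (IID) and (Diff), as $n\to\infty$,*
$$\sqrt n(\tilde x_n-x_*)=S'(-\sqrt n\,\xi_n)+o_P(1)\ \xrightarrow{\ d\ }\ S'(G),\qquad G\sim\mathcal N(0,\Sigma).$$
*The same expansion holds for $\hat x_n$. If $S'$ is linear, the limit is $\mathcal N(0,S'\Sigma S'^\top)$, and $\tilde x_n$ is regular and efficient in the nonparametric model.*

The proof is in Appendix B.3. Limits of this form are classical for exact minimizers (King and Rockafellar, 1993). For smooth losses under constraints, the covariance is the one that Davis et al. (2024) prove to be locally minimax optimal. Theorem 8 attains it in one pass without an active manifold, and also when $\ell(\cdot,Z)$ has a kink at $x_*$ with positive probability.

## 5. Optimality of the rate

An *$M$-bit one-pass algorithm* carries one of at most $2^M$ states from each observation to the next. It may use free randomness, read the whole current loss function, and perform unlimited computation.

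**Theorem 9.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $1\le M\le n^{1/3}$. For every $M$-bit one-pass algorithm, there is an i.i.d. problem on $\mathcal X=[0,1]$, satisfying the assumptions of Corollary 6 with $L=2$ and $\lambda=1/400$, on which its output $x$ obeys*
$$\mathbb P\big(|x-\hat x_n|\ge c(nM)^{-2/3}\big)\ge1/3.$$

Appendix C proves this by adapting the indexing argument of Guha and McGregor (2009). Thus no algorithm with $n^{o(1)}$ bits improves the exponent of $n$ in Corollary 6.

Some dependence on $d$ is also necessary for subgradient methods. In high enough dimension, $O(n)$ subgradients cannot guarantee an error $o(L^2/(\lambda n))$, even when all losses coincide (Nemirovski and Yudin, 1983). We do not claim that our power of $d$ is optimal.

## 6. Practical considerations

*Time and memory.* Each observation costs two subgradients, one draw from the anchor and $O(d)$ arithmetic operations. The state consists of $O(N)$ vectors, that is, $O(d^2\log n)$ numbers. The whole pass also involves $O(d\log^2n)$ cuts and $O(\log n)$ convex programs for the weights. Exact centroids are unnecessary: under standard oracle access to $\mathcal X$, random walks find a suitable $u_k$ with high probability in polynomial time (Bertsimas and Vempala, 2004).

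*Precision.* The guarantee survives rounding, as explained at the end of Appendix A.3. On the problems of Theorem 9, the procedure can be run with $O(\log^2n)$ bits.

*Limitations.* The requirement $n\ge C_2d^4\log^9n$ confines the guarantee to long streams, and the constants have not been optimized. We do not know whether Theorem 5 can be achieved with memory linear in $d$.

## Appendix A. The finite-sample guarantee

Throughout the appendices, $\iota=\log n$, and $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We first choose $C_1\ge6$ large. We then choose $C_2$ so that
$$\eta\le1,\qquad N\le m,\qquad m\log_2m\le n/2.$$
In this appendix the origin is placed at $\hat x_n$, and
$$\varphi_{x,y}(z)=\langle a(x,z)-\hat s(z),y\rangle.$$
Thus $|\varphi_{x,y}|\le2L\|y\|$ and $V(x,y)=P_n|\varphi_{x,y}|$.

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The convex function $\tilde\ell(y,z)=\ell(y,z)-\ell(0,z)-\langle\hat s(z),y\rangle$ is non-negative and has the subgradient $a(x,z)-\hat s(z)$ at $x$. Therefore
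$$\varphi_{x,x}\ge0,\qquad \varphi_{x,y}-\varphi_{x,x}\le\tilde\ell(y,\cdot)-\tilde\ell(x,\cdot)\le\tilde\ell(y,\cdot).$$
The identity $|t|=2t_+-t$ gives $|\varphi_{x,y}|\le2\tilde\ell(y,\cdot)+2\varphi_{x,x}-\varphi_{x,y}$. Averaging over the data,
$$V(x,y)\le2\Phi(y)+\Gamma(x,0)+\Gamma(x,y)-\langle P_n\hat s,y\rangle-2\langle P_n\hat s,x\rangle.$$
Both inner products are non-negative by (1). The second claim follows by integrating over $x\sim\nu$. ∎

*Proof of Lemma 3.* If some $g_k$ vanishes, give it all the weight. Otherwise
$$\operatorname{vol}K_N\le(3/4)^N\operatorname{vol}\mathcal X<n^{-2d}\operatorname{vol}\mathcal X.$$
Let $\bar g=\max_k\|g_k\|$. Suppose that some $y\in\mathcal X$ had $\langle g_k,u_k-y\rangle\ge\bar gD/n^2$ for all $k$. Then $K_N$ would contain $y+n^{-2}(\mathcal X-y)$, contradicting the volume bound.

Hence $\max_y\min_k\langle g_k,u_k-y\rangle\le\bar gD/n^2$. The minimax theorem provides weights with $\max_y\sum_k\pi_k\langle g_k,u_k-y\rangle\le\bar gD/n^2$. Replacing $u_k$ by $x_k$ adds at most the same amount. ∎

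### A.2 Preliminary properties

For $0\le j\le J$, define
$$\mu_j=(t_j\wedge r_j)\vee m,\qquad \rho_j=\frac{n^2\mu_j}{t_j^2\,m}.$$

**Lemma 10 (Schedule).** *Each $m_j$ is a multiple of $N$, and $J\le3\iota$. For $j<J$,*
$$t_{j+1}\le2t_j,\qquad m_j\ge\mu_j/2,\qquad \rho_{j+1}\le\rho_j\le12\rho_{j+1}.$$
*Moreover $\rho_0=n^2$, $\rho_J\le4$, and $\rho_j\ge(n/t_j)^2\ge1$ for all $j$.*

*Proof.* The first $\log_2m$ stages form the warm-up, during which $m_j=m$ and $w_j=t_j=2^j$. Afterwards $w_j=m_j$, and $t_j,r_j,m_j$ are multiples of $m$, hence of $N$. It follows that
$$t_J=m+r_0-m\log_2m\in[n/2,n].$$
Every stage either doubles $t_j$ or replaces $r_j/m$ by $\lfloor r_j/(2m)\rfloor$. So $J\le2\log_2n\le3\iota$.

The bounds on $t_{j+1}$ and $m_j$ follow from their definitions. Since $\lfloor q/2\rfloor\vee1\ge q/3$ for integers $q\ge1$, we have $\mu_{j+1}\ge\mu_j/3$. Also $\mu_{j+1}\le(t_{j+1}/t_j)\mu_j$ and $\mu_0=\mu_J=m$. These facts give the claims on $\rho_j$. ∎

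For batch $I_k$ of stage $j$, with query $x_k$, define the errors
$$\zeta_{jk}=(P_{I_k}-P_n)\big(a(x_k,\cdot)-\hat s\big),$$
$$\zeta'_{jk}=\frac1{b_j}\sum_{i\in I_k}\big(a(X_i,z_i)-\hat s(z_i)\big)-\big(A(\nu_j)-P_n\hat s\big).$$

**Lemma 11 (Concentration).** *With probability at least $1-n^{-2}$, the following bounds hold simultaneously. For every interval $I$ of positions,*
$$\Big\|\sum_{i\in I}\big(\hat s(z_i)-P_n\hat s\big)\Big\|\le CL\sqrt{\iota\,\min(|I|,n-|I|)}.\tag{5}$$
*For all $j,k$, all $y\in\mathcal G^+$ and all $\theta\in(0,1]$,*
$$|\langle\zeta_{jk},y\rangle|\le\theta V(x_k,y)+\frac{CL\|y\|d\iota}{\theta b_j},\qquad |\langle\zeta'_{jk},y\rangle|\le3\theta V(\nu_j,y)+\frac{CL\|y\|d\iota}{\theta b_j}.\tag{6}$$

*Proof.* The observations in a fixed set $I$ of positions form a sample without replacement. The norm in (5) has second moment at most $|I|L^2$. Its Doob martingale has increments bounded by $2L$, as one sees by exchanging two data points. Azuma's inequality and a union bound give the bound $CL\sqrt{\iota|I|}$. The sum over the complement of $I$ has the same norm, and the same argument applies to it. This proves (5).

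Next consider an average of $b$ independent variables bounded by $B$ in absolute value, whose absolute first moments average to $v$. Their variances average to at most $Bv$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ the average deviates from its mean by at most
$$\sqrt{\frac{2Bv\Lambda}b}+\frac{4B\Lambda}{3b}\le\theta v+\frac{2B\Lambda}{\theta b}\qquad\text{for all }\theta\in(0,1].\tag{7}$$
The same holds without replacement, since convex functions of the sum then have no larger expectation than with replacement (Hoeffding, 1963, Theorem 4).

Take $B=2L\|y\|$ and $\Lambda=Cd\iota$. Apply (7) to $\varphi_{x,y}$ and to $|\varphi_{x,y}|$, for every batch and every pair $x,y\in\mathcal G^+$. The batches are deterministic, so a union bound applies. Being uniform in $x$, it covers the adaptive query $x_k$ and gives the first part of (6). It also gives
$$P_{I_k}|\varphi_{x,y}|\le2V(x,y)+2B\Lambda/b_j.\tag{8}$$

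Finally, condition on the entire order and on the randomness used before stage $j$. The $X_i$ of stage $j$ are then independent with law $\nu_j$. Apply (7) to the variables $\varphi_{X_i,y}(z_i)$, $i\in I_k$, using (8) to bound $v$. Their average is within $2\theta V(\nu_j,y)+4B\Lambda/(\theta b_j)$ of $\int P_{I_k}\varphi_{x,y}\,d\nu_j(x)$. By the previous paragraph, this integral is within $\theta V(\nu_j,y)+2B\Lambda/(\theta b_j)$ of $\int P_n\varphi_{x,y}\,d\nu_j(x)$. A union bound over batches and over $y$ finishes the proof. ∎

### A.3 Proof of Theorem 5

Work on the event of Lemma 11. Put $\alpha=C_1^{-1/2}$ and $H(y)=\Phi(y)+\varepsilon$.

*Consequences of (4).* First,
$$\eta L\|y\|\le\sqrt{\varepsilon H(y)}\le H(y).\tag{9}$$
Since $b_j\ge\mu_j/(28d\iota)$ and $\eta m\ge C_1d^2\iota^4$, it follows that
$$\frac{L\|y\|d\iota}{b_j}\le\frac{28\alpha^2}{\iota^2}\,\frac m{\mu_j}\,H(y).\tag{10}$$
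Some $y\in\mathcal X$ has $\|y\|\ge D/2$, and $\Phi(y)\le LD$. Using (4) when $\varepsilon\le LD$, and $\eta\le1$ otherwise, we obtain
$$LD\le8\varepsilon/\eta^2.\tag{11}$$

We prove by induction that
$$\mathcal E(\nu_j)\le\varepsilon\rho_j/4.\tag{12}$$
At $j=J$, this gives the theorem by (2) and $\rho_J\le4$. At $j=0$, it follows from $\mathcal E(\nu_0)\le LD$, (11) and $(n\eta)^2\ge32$. Assume now that (12) holds up to some index $j<J$.

*Decomposition of the stored vector.* At each stage $i$,
$$\Delta_k=A(x_k)-A(\nu_i)+\zeta_{ik}-\zeta'_{ik},\qquad \bar a_i=A(\nu_i)+(P_{B_i}-P_n)\hat s+\frac1N\sum_k\zeta'_{ik}.$$
Substituting into the update of $c_i$ and summing over stages yields
$$t_j\big(c_j-A(\nu_j)\big)=M_j+\sum_{i<j}t_{i+1}e_i,\tag{13}$$
where
$$M_j=-A(\nu_0)+\sum_{i<j}w_i(P_{B_i}-P_n)\hat s,\qquad e_i=\frac{w_i}{t_{i+1}N}\sum_k\zeta'_{ik}+\sum_k\pi_k(\zeta_{ik}-\zeta'_{ik}).$$
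The weights in $e_i$ are those of stage $i$.

*Bounding $M_j$.* The warm-up blocks have size $m$ and total weight at most $m$. By (5), they contribute at most $CL\sqrt{\iota m}$.

The later blocks have $w_i=m_i$. Together they contribute a single sum as in (5), over an interval $I$ with
$$|I|\le t_j,\qquad n-|I|\le r_j+m+m\log_2m.$$
Hence $\|M_j\|\le CL\iota\sqrt{\mu_j}$. By (9) and $\iota\sqrt m/(n\eta)\le\sqrt2/C_1$,
$$\frac{|\langle M_j,y\rangle|}{t_j}\le C\frac{\iota\sqrt m}{n\eta}\sqrt{\varepsilon\rho_jH(y)}\le C\alpha\big(\Phi(y)+\varepsilon\rho_j\big).$$

*Bounding the $e_i$.* Let $i<j$ and $y\in\mathcal G^+$. Lemma 2 and the induction hypothesis bound both $V(\nu_i,y)$ and $V(\nu_{i+1},y)$ by $3\Phi(y)+\varepsilon\rho_i$. The bounds (6) hold for each $k$, so they can be averaged with the data-dependent weights $\pi_k$. Together with (10), this gives
$$|\langle e_i,y\rangle|\le C\theta\big(\Phi(y)+\varepsilon\rho_i\big)+\frac{C\alpha^2m}{\theta\iota^2\mu_i}H(y).$$
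Choose
$$\theta=\frac\alpha\iota\cdot\frac{t_i}{t_j}\cdot\frac m{\mu_i}\le1,\qquad\text{so that}\qquad \frac{t_i}{t_j}\,\theta\rho_i=\frac\alpha\iota\cdot\frac{n^2}{t_j^2}\le\frac\alpha\iota\,\rho_j.$$
Since $t_{i+1}\le2t_i$, we obtain
$$\frac{t_{i+1}}{t_j}|\langle e_i,y\rangle|\le\frac{C\alpha}\iota\big(\Phi(y)+\varepsilon\rho_j\big).$$
There are at most $3\iota$ stages. Thus (13) implies
$$|\langle c_j-A(\nu_j),y\rangle|\le C\alpha\big(\Phi(y)+\varepsilon\rho_j\big)\qquad\text{for all }y\in\mathcal G^+.\tag{14}$$

*The new anchor.* At stage $j$,
$$g_k-A(x_k)=c_j-A(\nu_j)+\zeta_{jk}-\zeta'_{jk}.$$
Combine (14) with (6) for $\theta=\alpha$, using (10) and the above bound on $V(\nu_j,y)$. This gives
$$|\langle g_k-A(x_k),y\rangle|\le C\alpha\big(V(x_k,y)+\Phi(y)+\varepsilon\rho_j\big)\qquad\text{for all }y\in\mathcal G^+.\tag{15}$$
Apply (15) at $y$ and at $x_k$. We have $\Phi(x_k)\le\Gamma(x_k,0)$, and Lemma 2 gives $V(x_k,x_k)\le3\Gamma(x_k,0)$. Therefore
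$$\Gamma(x_k,y)\le\langle g_k,x_k-y\rangle+C\alpha\big(V(x_k,y)+\Gamma(x_k,0)+\Phi(y)+\varepsilon\rho_j\big).$$

The update rule gives $\|c_j\|\le(2j+1)L$, so $\|g_k\|\le C\iota L$. By (11), the right side of (3) is at most $C\iota\varepsilon/(n\eta)^2\le C\alpha\varepsilon$. Average the last display with the weights $\pi_k$, and apply Lemma 2 and (2) to $\nu_{j+1}$. For an absolute constant $C_0$,
$$\Gamma(\nu_{j+1},y)\le C_0\alpha\big(\Phi(y)+\mathcal E(\nu_{j+1})+\varepsilon\rho_j\big).$$
Fix $C_1$ so that $C_0\alpha\le1/49$. Subtracting $\Phi(y)$ and maximizing over $y\in\mathcal G^+$ gives
$$\mathcal E(\nu_{j+1})\le\varepsilon\rho_j/48\le\varepsilon\rho_{j+1}/4.$$
This completes the induction. ∎

*Rounding.* Suppose that each of $\Delta_k$, $\bar a_j$ and $c_{j+1}$ is computed with an error of norm at most $L/n$. This adds at most $C\iota L\|y\|/n\le C\alpha H(y)$ to (14) and (15). Rounding the weights to multiples of $n^{-3}$ changes only the constant in (3). The proof is otherwise unchanged.

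## Appendix B. The limit law

Place the origin at $x_*$ and write $\Psi(y)=F(y)-F(0)$. Let
$$R(y,z)=\ell(y,z)-\ell(0,z)-\langle s_*(z),y\rangle.$$
Then $0\le R(y,z)\le2L\|y\|$ and $\mathbb ER(y,Z)\le\Psi(y)$.

### B.1 Preliminary properties

The first lemma is a localization argument of the kind developed by Bartlett et al. (2005).

**Lemma 12.** *Under the assumptions of Proposition 7, with probability at least $1-n^{-2}$, we have $\|\xi_n\|\le CL\sqrt{\iota/n}$ and*
$$\big|\hat F(y)-\hat F(0)-\Psi(y)-\langle\xi_n,y\rangle\big|\le2\theta\Psi(y)+\frac{CL^2d^2\iota^2}{\lambda\theta^3n^2}\tag{16}$$
*for all $y\in\mathcal X$ and $\theta\in(0,1]$.*

*Proof.* The bound on $\xi_n$ follows from $\mathbb E\|\xi_n\|^2\le L^2/n$ and the bounded-differences inequality.

The left side of (16) equals $|P_nR(y,\cdot)-\mathbb ER(y,Z)|$. Apply (7) on $\mathcal G$, and pass from $[y]$ to $y$ by Lipschitz continuity. This gives the bound
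$$\theta\Psi(y)+\frac{CL\|y\|d\iota}{\theta n}+\frac{CLD}{\theta n^2}.$$
The middle term is at most $\theta\lambda\|y\|^2+CL^2d^2\iota^2/(\lambda\theta^3n^2)$. Finally, $\lambda\|y\|^2\le\Psi(y)\le L\|y\|$ implies $D\le2L/\lambda$, which absorbs the last term. ∎

**Lemma 13.** *Assumption (Diff) implies ($\lambda$-QG) for some $\lambda>0$. Moreover, suppose that $y_t\in\mathcal X$ minimizes $F-\langle v_t,\cdot\rangle$ up to $o(t^2)$, where $\|v_t\|=O(t)$ as $t\downarrow0$. Then $y_t=S'(v_t)+o(t)$. The same holds with $O_P$ and $o_P$.*

*Proof.* By (Diff) and the boundedness of $\mathcal X$, there is $\kappa>0$ with $\|x\|\le\kappa\|v\|$ for all $v$ and $x\in S(v)$. For $y\in\mathcal X$,
$$\Psi(y)-\langle v,y\rangle\ge\Psi(x)-\langle v,x\rangle\ge-\kappa\|v\|^2.$$
Taking $v=y/(2\kappa)$ gives $\Psi(y)\ge\|y\|^2/(4\kappa)$.

Let $x_t$ minimize $F(x)-\langle v_t,x\rangle+\frac12\|x-y_t\|^2$ over $\mathcal X$. Comparison with $y_t$ gives $\|x_t-y_t\|=o(t)$. The optimality condition gives $x_t\in S(v_t+y_t-x_t)$. The conclusion follows from (Diff), because $S'$ is positively homogeneous and uniformly continuous on bounded sets. ∎

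### B.2 Proof of Proposition 7

Work on the event of Lemma 12, which does not depend on the order. Put $\gamma=L^2\iota/(\lambda n)$. Use (16) with $\theta=1/8$, together with $d^2\iota\le n$ and
$$|\langle\xi_n,y\rangle|\le\Psi(y)/4+\|\xi_n\|^2/\lambda.$$
This yields
$$\Phi(y)\ge\hat F(y)-\hat F(0)\ge\Psi(y)/2-C\gamma.\tag{17}$$
In particular $\lambda\|\hat x_n\|^2\le C\gamma$, and hence
$$\lambda\|y-\hat x_n\|^2\le4\Phi(y)+C\gamma.$$
So (4) holds with $\varepsilon=C(L^2/\lambda)\,\eta\,(\eta+\sqrt{\iota/n})$. Apply Theorem 5 conditionally on the unordered sample. ∎

### B.3 Proof of Theorem 8

*Expansion.* By Lemma 13, Proposition 7 applies. On events whose probability tends to one, $\Phi(\tilde x_n)=o(1/n)$, and (17) then gives $\Psi(\tilde x_n)=O(\iota/n)$. Any $x\in S(-\xi_n)$ satisfies $\Psi(x)\le\|\xi_n\|\|x\|$, so $\Psi(x)=O(\iota/n)$ as well.

Apply (16) at these two points with $\theta=n^{-1/4}$. Its right side is $O(\iota^2n^{-5/4})$. Thus $\tilde x_n$ minimizes $F+\langle\xi_n,\cdot\rangle$ up to $o_P(1/n)$.

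Since $\sqrt n\,\xi_n$ converges in law to $\mathcal N(0,\Sigma)$, Lemma 13 with $t=n^{-1/2}$ gives the expansion and the limit. The same argument applies to $\hat x_n$, for which $\Phi=0$.

*Efficiency.* Let $S'$ be linear. For a bounded centered function $h$, multiply the law of $Z$ by $1+th$, and call the resulting risk $F_t$. With $v_t=-t\,\mathbb E[h(Z)s_*(Z)]$,
$$\big|F_t(y)-F_t(0)-\Psi(y)+\langle v_t,y\rangle\big|=t\,\big|\mathbb E[h(Z)R(y,Z)]\big|\le t\|h\|_\infty\Psi(y).$$
By quadratic growth, $\Psi=O(t^2)$ at every minimizer of $F_t$ and on $S(v_t)$. So every minimizer of $F_t$ minimizes $F-\langle v_t,\cdot\rangle$ up to $O(t^3)$. By Lemma 13, it equals $S'v_t+o(t)$.

The population minimizer is therefore pathwise differentiable, with efficient influence function $-S'(s_*-\mathbb Es_*)$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). The expansion shows that $\tilde x_n$ is such an estimator. ∎

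## Appendix C. Proof of Theorem 9

*Construction.* Let $K=\lceil400(nM)^{2/3}\rceil$ and $\lambda=1/400$. Draw independent uniform bits $\sigma_1,\dots,\sigma_K$, and set
$$p_k=\frac{2k-2+\sigma_k}{2K}.$$
An observation is a pair $(U,p_T)$, where $U$ is uniform on $[0,1]$ and $T$ is independent and uniform on $\{1,\dots,K\}$. Its loss is
$$\lambda x^2+(x-p_T)_+-Ux.$$
It suffices to prove the bound on average over $\sigma$.

Let $N_k$ count the observations with $T_i=k$. Call the counts *balanced* if they all lie in $[n/(2K),2n/K]$. Since $K=O(n^{8/9})$, Chernoff's bound shows that this fails with probability at most $0.01$ for large $n$.

Define
$$\tau_k=\frac{2\lambda(k-1)}K+\frac1n\sum_{l<k}N_l,\qquad 1\le k\le K+1.$$
Let $\bar U$ be the mean of the $U_i$, and let $k^*$ satisfy $\bar U\in[\tau_{k^*},\tau_{k^*+1})$. This index does not depend on $\sigma$. For balanced counts, the spacings of the $\tau_k$ lie in $[1/(2K),3/K]$.

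*The minimizer reveals a bit.* The condition $0\in\partial\hat F(p_k)$ holds whenever
$$\tau_k+\lambda/K\le\bar U\le\tau_{k+1}-2\lambda/K.$$
Thus $\hat x_n=p_{k^*}$ unless $\bar U$ is within $2\lambda/K$ of some $\tau_k$.

A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The density $f$ of $\bar U$ is therefore unimodal and at most $\sqrt{12n}\le K$. For balanced counts, unimodality gives
$$\sum_kf(\tau_k+t)\le2K+\max f\le3K\qquad\text{for every }t.$$
Since $\bar U$ is independent of the counts, the event that they are balanced and $\hat x_n\ne p_{k^*}$ has probability at most $12\lambda=0.03$.

When $\hat x_n=p_{k^*}$, an output at distance less than $1/(4K)$ from $\hat x_n$ determines $\sigma_{k^*}$.

*The end of the stream rarely shows this bit.* Let $q=\lfloor K/100\rfloor$ and $Q=\{T_i:i>n-q\}$. Given the counts and the $U_i$, the index $k^*$ is fixed and the $T_i$ are exchangeable. For balanced counts, the conditional probability that $k^*\in Q$ is at most $qN_{k^*}/n\le0.02$.

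*The memory rarely contains it.* Condition on the algorithm's randomness, on all the $T_i$ (with balanced counts), on $U_1,\dots,U_{n-q}$, and on $(\sigma_k)_{k\in Q}$. The state $W$ after $n-q$ observations is a function of the remaining independent bits. The mutual informations $\mathcal I_k=I(\sigma_k;W)$ therefore satisfy
$$\sum_{k\notin Q}\mathcal I_k\le M\log2.$$

The last $q$ values of $U$ are independent of $(\sigma,W)$ and determine $k^*$. The conditional density of $\bar U$ is at most $n\sqrt{12/q}$. Since $q\ge K/200$,
$$\max_k\mathbb P(k^*=k)\le\frac{3n}K\sqrt{\frac{12}q}\le\frac{150\,n}{K^{3/2}}\le\frac1{50M}.$$

Once these last values are fixed, the output is a function of $W$. By Pinsker's inequality, any function of $W$ guesses $\sigma_k$, for $k\notin Q$, with probability at most $1/2+\sqrt{\mathcal I_k/2}$. By Cauchy–Schwarz, the probability of guessing $\sigma_{k^*}$ while $k^*\notin Q$ is thus at most
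$$\frac12+\sqrt{\frac{\log2}{100}}<0.6.$$

Altogether,
$$\mathbb P\big(|x-\hat x_n|<1/(4K)\big)\le0.01+0.03+0.02+0.6<2/3.\qquad∎$$
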